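\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,latexsym,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{{\em Proof. }}{\hfill $\Box$ \vspace{1em}}

\newcommand{\E}{{\mathbb E}}
\newcommand{\Pro}{{\mathbb P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\taum}{\tau_{\rm mix}}
\newcommand{\ep}{\epsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sx}{{\sf x}}
\newcommand{\sy}{{\sf y}}
\newcommand{\su}{{\sf u}}
\newcommand{\sv}{{\sf v}}
\newcommand{\sP}{{\sf P}}
\newcommand{\sQ}{{\sf Q}}

\begin{document}
\title{Fast and slow mixing for Latent Dirichlet Allocation on sparse corpora}
\author{Claude}
\date{Autonomous unpublished manuscript}
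\maketitle

\begin{abstract}
Latent Dirichlet Allocation is routinely fitted by collapsed Gibbs sampling to corpora with many documents, each containing only a small fraction of a large vocabulary. We prove that the sampler converges in polynomial time in this regime. Consider two topics and uniform priors, and let a corpus of $D$ documents, $V$ distinct words and $N$ tokens be generated from two separated topics with bounded likelihood ratio. Assume that $D$, the document length and the expected total count of each word are at least $N^\ep$, for an arbitrarily small $\ep>0$. If $D\ge CV$, then with high probability the sampler mixes, up to the names of the topics, in a number of steps polynomial in $N$ from every initial state. The condition on $D$ is optimal up to the constant $C$: for every $\delta\in(0,1)$ there are topics satisfying the same assumptions with $D=\lfloor(1-\delta)V\rfloor$ for which the mixing time exceeds $\exp(N^{0.99})$. Thus the guarantee is governed by the number of documents per distinct word, and having many tokens per parameter is not enough.
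\end{abstract}

\noindent{\em AMS Subject classification:\/ 60J10, 62F15}\\
\noindent{\em Key words and phrases:\/ mixing time, Gibbs sampler, conductance, topic model, sparse data}\\
\noindent{\em Short title: Mixing for LDA on sparse corpora}

\section{Introduction}

A Gibbs sampler explores a posterior distribution by repeatedly redrawing one unknown from its conditional law given all the others. It converges eventually, but its output can be trusted only if it does so within a number of steps that is polynomial in the size of the data. In latent variable models this is hard to decide. The posterior has very high dimension and is not log-concave, and a local mode of negligible mass can hold the chain for an exponentially long time.

Latent Dirichlet Allocation (LDA), due to Blei, Ng and Jordan \cite{BNJ}, is a leading example, and the collapsed Gibbs sampler of Griffiths and Steyvers \cite{GS} is a standard way to fit it. Jonasson \cite{J1} studied this sampler with two topics and uniform priors, on a corpus of two documents of length $m$ over two words. He gave a mixing bound of order $m^2\log m$ for starting states outside a set of small posterior mass. He also pointed out that in practice most words do not occur many times in each document, and asked what happens then. In this paper we answer that question for corpora generated from two topics, under the conditions of Definition \ref{dadm}.

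The model is as follows. There are $D$ documents of length $m$, hence $N=Dm$ tokens, a vocabulary of $V\ge2$ words and two topics $A$ and $B$. Token $i$ lies in document $d_i$ and carries the word $w_i$. Under the prior, the topic proportions $\theta_1,\ldots,\theta_D$ are uniform on $[0,1]$, the topics $\phi_A,\phi_B$ are uniform on the simplex of distributions on $[V]$, and all of these are independent. Given them, each token independently receives the topic $z_i=A$ with probability $\theta_{d_i}$ and $z_i=B$ otherwise, and then a word drawn from $\phi_{z_i}$.

Let $\pi$ be the posterior given the words, and let $N_w$ be the number of occurrences of $w$. Write $k_d$, $k_w$ and $k$ for the number of tokens with topic $A$ in document $d$, with word $w$, and in total. Integrating out $\theta$ and $\phi$ gives
\begin{equation}\label{post}
\pi(z)\propto\frac{\prod_d k_d!\,(m-k_d)!\ \prod_w k_w!\,(N_w-k_w)!}{(k+V-1)!\,(N-k+V-1)!}.
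\end{equation}
The Gibbs sampler $\{R_n\}$ on $\{A,B\}^N$ picks a uniformly random token at each step and redraws its topic from the conditional law under (\ref{post}).

Exchanging the names $A$ and $B$ preserves both $\pi$ and the dynamics, so every mode has a mirror image. (The surface analyzed in \cite{J1} is one of such a pair.) We do not distinguish between the two. Call $\cS\subseteq\{A,B\}^N$ {\em symmetric} if it is invariant under the exchange.

\begin{definition}
The mixing time is
\[\taum=\min\Big\{n:\ \max_{z}\max_{\cS\ {\rm symmetric}}|\Pro(R_n\in\cS\mid R_0=z)-\pi(\cS)|\le\tfrac14\Big\}.\]
\end{definition}

This is the usual worst case total variation mixing time of the chain in which each state is lumped with its mirror image. When $R_0$ is uniformly random, the law of $R_n$ is invariant under the exchange, so $\taum$ also bounds the time to converge to $\pi$ in ordinary total variation.

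The corpus will be generated as in the model, from independent uniform proportions $\theta^*_1,\ldots,\theta^*_D$ and two given topics $\phi_A^*,\phi_B^*$. None of these is known to the sampler.

\begin{definition}\label{dadm}
For $\kappa,\ep\in(0,1)$, the parameters $(D,m,V,\phi_A^*,\phi_B^*)$ are $(\kappa,\ep)$-admissible if $\sum_w|\phi_A^*(w)-\phi_B^*(w)|\ge\kappa$ and, for all $w$,
\[\kappa\le\frac{\phi_A^*(w)}{\phi_B^*(w)}\le\frac1\kappa,\qquad \min\{D,\ m,\ N\phi_A^*(w),\ N\phi_B^*(w)\}\ge N^\ep.\]
\end{definition}

For example, $m$ may be $N^{0.01}$, with $D$ and $V$ of order $N^{0.99}$ and word frequencies following Zipf's law. Almost all entries of the document-word matrix are then zero. No word belongs to one topic only.

\begin{theorem}\label{tfast}
For all $\kappa,\ep\in(0,1)$ there is a constant $C=C(\kappa,\ep)$ such that for $(\kappa,\ep)$-admissible parameters with $D\ge CV$, with probability tending to $1$ as $N\to\infty$, the corpus satisfies
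\[\taum\le N^{14}.\]
\end{theorem}

\begin{theorem}\label{tslow}
For all $\delta,\gamma\in(0,1)$ there are an $\ep>0$ and a sequence of $(1/3,\ep)$-admissible parameters with $V\to\infty$ and $D=\lfloor(1-\delta)V\rfloor$ such that, with probability tending to $1$, the corpus satisfies
\[\taum\ge\exp(N^{1-\gamma}).\]
\end{theorem}

The comparison of $D$ with $V$ arises as follows. The word distributions of the documents lie on the segment from $\phi_B$ to $\phi_A$. One can move an endpoint so that the segment shrinks by a factor $s$, and rescale $\theta$ so that the likelihood is unchanged. This multiplies prior volume by $s^{V-1-D}$. When documents outnumber words, the topics are therefore pulled towards the data. When words outnumber documents, they are pushed outwards and can get stuck at the boundary of the simplex.

Both proofs go through conductance. For a nonempty symmetric $\cS$, put
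\[\Phi_\cS=\frac1{\pi(\cS)}\sum_{z\in\cS}\pi(z)\Pro(R_1\notin\cS\mid R_0=z),\]
and let $\Phi$ be the minimum of $\Phi_\cS$ over such sets with $\pi(\cS)\le1/2$. The transition operator is an average of orthogonal projections in $L^2(\pi)$, so the lumped chain is reversible with nonnegative eigenvalues. The standard bounds \cite{SJ,LP} then read as follows.

\begin{theorem}\label{tcond}
With $\pi_*=\min_z\pi(z)$, we have $1/(4\Phi)\le\taum\le\lceil2\Phi^{-2}\log(4/\pi_*)\rceil$.
\end{theorem}

We also need the isoperimetric inequality for log-concave measures \cite{LS}, in the form given by the co-area formula.

\begin{theorem}\label{tiso}
Let $\mu$ be a probability measure with a log-concave density on a convex body of diameter $R$. If $f$ is bounded and smooth in the interior, then
\[\int\Big|f-\int f\,d\mu\Big|\,d\mu\le CR\int|\nabla f|\,d\mu,\]
where $C$ is a universal constant.
\end{theorem}

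To prove Theorem \ref{tfast}, we suppose that $\cS$ has very small conductance and study $\pi$ conditioned on $\cS$. We show that under this measure neither topic is nearly unused, the two topics are not nearly equal, and finally every coordinate of $(\theta,\phi)$ is close to its true value. The same holds for $\cS^c$. Near the truth, the posterior is log-concave in suitable coordinates, and so $\cS$ and $\cS^c$ cannot be separated by a bottleneck.

\smallskip
{\bf Remarks on notation.} The letters $c$ and $C$ stand for positive constants that may change between occurrences and never depend on $N$. We write $i\in d$ for $d_i=d$ and $i\in w$ for $w_i=w$. The positive and negative parts of $a$ are $a_+$ and $a_-$.

\smallskip
{\bf Other remarks.} Exponentially slow mixing for LDA with a few long documents was shown in \cite{J2}; see also \cite{JM}. Jonasson \cite{J3} obtains $n\log n$ asymptotics for partially collapsed LDA, and reduces the behavior of the full sampler to the stationary points of a free energy of fixed dimension. We know of no earlier polynomial mixing bound for the sampler with unknown topics on sparse corpora with $D,V\to\infty$. For Gaussian mixtures, polynomial time samplers are given in \cite{MHWBJ} for a tempered posterior and in \cite{KSTZ} for the exact one. The latter first locates the parameters with a separate estimator and then uses local log-concavity. Our last step is related, but here the unmodified chain has to find the relevant region by itself.

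The idea of studying a measure that is only approximately stationary, and showing that it must correlate with the planted signal, comes from Liu et al.\ \cite{LMRRW}. Mixing modulo a symmetry is treated in general in \cite{BCR}. Our passage from small average error to small maximal error is an expansion argument of the kind used for expander codes \cite{SS}.

\section{Proof of Theorem \ref{tfast}}

Fix $\kappa$ and $\ep$. We begin by isolating what is needed from the corpus. Put
\[t^*=\frac1D\sum_d\theta_d^*,\quad x_d=\theta_d^*-t^*,\quad q=t^*\phi_A^*+(1-t^*)\phi_B^*,\quad y=\frac{\phi_A^*-\phi_B^*}{q}.\]
For a function $a$ on documents let $\av a=D^{-1}\sum_da_d$, and for a function $b$ on words let $\av b=\sum_wq_wb_w$. In both cases $\|\cdot\|$ is the corresponding $L^2$ norm. Given $\theta^*$, the words are independent, and those of document $d$ have law $q(1+x_dy)$. With $X=[-t^*,1-t^*]$, admissibility gives
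\[\av x=\av y=0,\quad |y|\le1/\kappa,\quad\|y\|\ge\kappa,\quad\kappa\le1+sy\le1/\kappa\ \ (s\in X).\]
Write $P_i=1+x_{d_i}y_{w_i}$, and for a function $h$ on words put
\[\Delta_d(h)=\sum_{i\in d}h(w_i)-m\av{(1+x_dy)h}.\]
An {\em interval of documents} is the set of all $d$ for which $x_d$ lies in a given interval.

\begin{lemma}\label{ltyp}
There is a $C_0=C_0(\kappa)$ such that the following hold with probability $1-o(1)$, uniformly over admissible parameters.
\begin{itemize}
\item[(T1)] The empirical distribution function of the $\theta_d^*$ is everywhere within $N^{-\ep/3}$ of the uniform one.
\item[(T2)] For all $a$ and $b$, $\ |N^{-1}\sum_ia_{d_i}b_{w_i}/P_i-\av a\av b|\le N^{-\ep/3}\|a\|\|b\|$.
\item[(T3)] For $j=0,1,2$ and all $d$ and $w$,
\[\Big|\frac1m\sum_{i\in d}\frac{y_{w_i}^j}{P_i}-\av{y^j}\Big|\le N^{-\ep/3},\qquad\Big|\frac1{Nq_w}\sum_{i\in w}\frac{x_{d_i}^j}{P_i}-\av{x^j}\Big|\le N^{-\ep/3}.\]
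\item[(T4)] For every interval of documents $I$, every nonempty $T\subseteq I$ and every $h$ with $|h|\le1$,
\[\sum_{d\in T}\Delta_d(h)\le m|T|\,\|h\|^2+C_0\Big(V+\log N+|T|\log\frac{e|I|}{|T|}\Big).\]
\end{itemize}
\end{lemma}

\begin{proof}
(T1) is the Dvoretzky--Kiefer--Wolfowitz inequality. Now condition on $\theta^*$. Then (T3) follows from Bernstein's inequality and a union bound.

For (T2), let $Z_i$ be the $D\times V$ matrix whose only nonzero entry is $\sqrt D/(NP_i\sqrt{q_{w_i}})$, in position $(d_i,w_i)$. The claim is that $\sum_i(Z_i-\E Z_i)$ has operator norm at most $N^{-\ep/3}$. The norms of $Z_i$, $\sum_i\E Z_iZ_i^T$ and $\sum_i\E Z_i^TZ_i$ are at most $N^{-\ep}/\kappa$, $V/(\kappa N)$ and $1/(\kappa m)$ respectively. All three are at most $N^{-\ep}/\kappa$. The matrix Bernstein inequality \cite[Theorem 1.6]{Tropp} therefore bounds the failure probability by $(D+V)\exp(-cN^{\ep/3})$.

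For (T4), fix $T$, put $n=m|T|$, and let $Y_w$ be the number of occurrences of $w$ in $T$ minus its mean. With $\omega_w(Y)=\max_{0\le r\le1}(rY-nq_wr^2)$,
\[\sum_{d\in T}\Delta_d(h)-n\|h\|^2\le\sum_w\omega_w(Y_w)+\sum_w\omega_w(-Y_w).\]
For $|s|\le1$ we have $\E e^{sY_w}\le\exp(s^2nq_w/\kappa)$, and hence $\E\exp(\kappa(\pm rY_w-nq_wr^2))\le1$ for $r\in[0,1]$. For $a>0$, the half-line $\{Y:\omega_w(Y)\ge a\}$ equals $\{Y:rY-nq_wr^2\ge a\}$, where $r$ is the maximizer at its endpoint. Thus $\Pro(\omega_w(\pm Y_w)\ge a)\le e^{-\kappa a}$, and $\E e^{\kappa\omega_w(\pm Y_w)/2}\le2$.

Occupation numbers of independently thrown balls are negatively associated \cite{DR}, and the $\omega_w$ are increasing. Hence $\E\exp(\frac\kappa2\sum_w\omega_w(\pm Y_w))\le2^V$ for either sign. Each of the two sums thus exceeds $2(V+s)/\kappa$ with probability at most $e^{-s}$. Take $s=4\log N+|T|\log(e|I|/|T|)$. There are at most $D^2$ intervals, and $I$ has at most $(e|I|/l)^l$ subsets of size $l$, so a union bound finishes the proof.
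\end{proof}

Call the corpus, together with its $\theta^*$, {\em typical} if (T1)--(T4) hold. The theorem reduces to a deterministic statement.

\begin{proposition}\label{pmain}
Along any sequence of typical corpora with $(\kappa,\ep)$-admissible parameters and $D/V\to\infty$, eventually $\Phi\ge N^{-6}$.
\end{proposition}

Indeed, it follows that for some $C(\kappa,\ep)$ every typical corpus with $D\ge CV$ has $\Phi\ge N^{-6}$, since otherwise the counterexamples would form such a sequence. By (\ref{post}), the conditional weight of $z_i=A$ is $(k_{d_i}+1)(k_{w_i}+1)/(k+V)$, with token $i$ left out of the counts. This lies in $[1/(2N),m]$, as does the weight of $B$. Hence, with $z_{-i}$ denoting the other topics,
\begin{equation}\label{minprob}
\pi(z_i\mid z_{-i})\ge\frac1{4N^2}.
\end{equation}
So $\pi_*\ge(4N^2)^{-N}$, and Theorem \ref{tfast} follows from Theorem \ref{tcond} and Lemma \ref{ltyp}.

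\smallskip
For the rest of the section, fix a sequence as in Proposition \ref{pmain}. All estimates are for large $N$. We have $V+\log N=o(D)$, $t^*\to1/2$ and $\av{x^2}\to1/12$. By (T3), uniformly in $w$ and $d$,
\begin{equation}\label{counts}
N_w=(1+o(1))Nq_w,\qquad\sum_{i\in d}y_{w_i}=m\big(x_d\|y\|^2+o(1)\big).
\end{equation}

\begin{lemma}\label{ldev}
\begin{itemize}
\item[(a)] Let $I$ be an interval of documents with $|I|\ge V+\log N$, and let $|h|\le1$ and $0<c\le1$. Then $\Delta_d(h)\ge-cm\|h\|^2-4C_0/c$ for at least half of the $d\in I$.
\item[(b)] For all $L,c>0$ there is a $K$ such that, whenever $|h|\le L$,
\[\sum_d\big(|\Delta_d(h)|-cm\|h\|^2-K\big)_+\le D/8.\]
\item[(c)] $\sum_w(N_w/N-q_w)^2/q_w\le C/m$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), apply (T4) to $-ch$ and the set $T$ of $d\in I$ violating the inequality. If $|T|>|I|/2$, the last term in (T4) is at most $4C_0|T|$, a contradiction.

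For (b) we may assume $c\le1/L$. Apply (T4) to $\pm ch$, with $I=[D]$ and $T=\{d:\pm\Delta_d(h)>cm\|h\|^2+K\}$. If $|T|=pD$, then $T$ contributes at most $o(D)+D((C_0/c)p\log(e/p)-Kp)$ to the sum. The supremum of the last bracket over $p\in(0,1]$ tends to $0$ as $K\to\infty$.

For (c), take $T=I=[D]$ and $h(w)=(N_w/(Nq_w)-1)/2$. Then $\sum_d\Delta_d(h)=2N\|h\|^2$, so (T4) gives $N\|h\|^2\le CD$.
\end{proof}

{\bf Sets of small conductance.} From now on $\pi$ also denotes the joint posterior of $(z,\theta,\phi)$, and $\E_\pi$ its expectation. For $s\in[0,1]$ put
\[Q_s=s\phi_A+(1-s)\phi_B,\qquad h_s=\frac{\phi_A-\phi_B}{Q_s},\qquad\ell_d(s)=\sum_{i\in d}\log Q_s(w_i),\]
and let $g_x(s)=\av{(1+xy)h_s}$ for $x\in X$. The functions $\ell_d$ are concave, $-1/(1-s)\le h_s\le1/s$, $h_rh_s\ge0$, and
\begin{equation}\label{hid}
h_r-h_s=(s-r)h_rh_s,\qquad\ell_d'(s)=mg_{x_d}(s)+\Delta_d(h_s).
\end{equation}
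We use four conditional laws of $\pi$.
\begin{itemize}
\item Given $z$, the $\theta_d$, $\phi_A$ and $\phi_B$ are independent and have beta and Dirichlet laws, whose parameters are the relevant counts plus one.
\item Given $(\theta,\phi)$, the $z_i$ are independent, and $z_i=A$ with probability $p_i=\theta_{d_i}\phi_A(w_i)/Q_{\theta_{d_i}}(w_i)$.
\item Given $\phi$, the $\theta_d$ are independent with densities proportional to $e^{\ell_d}$.
\item Given $\theta$, the density of $\phi$ is proportional to $\exp(\sum_d\ell_d(\theta_d))$, which is log-concave in $\phi$.
\end{itemize}

Suppose that along a subsequence there are symmetric sets $\cS$, of any mass, with $\Phi_\cS\le N^{-6}$. Let $\nu=\pi(\cdot\mid z\in\cS)$, a measure that is invariant under the exchange of topics. We write {\em whp} for ``with $\nu$-probability tending to $1$''. Put $f=\pi(\cS\mid\theta,\phi)$.

\begin{lemma}\label{linv}
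We have $\E_\pi[f(1-f)]\le CN^{-3}\pi(\cS)$ and $\E_\pi|\nabla f|\le CN^{-2}\pi(\cS)$. If $Y$ is any one of $z$, $(\theta,\phi)$, $\phi$ and $\theta$, then
\begin{equation}\label{inv}
\E_\pi|\one_\cS-\pi(\cS\mid Y)|\le CN^{-3/2}\pi(\cS),
\end{equation}
and for every event $E$,
\begin{equation}\label{transfer}
\nu(E)\le\E_\nu[\pi(E\mid Y)]+CN^{-3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E_i$ be the event that changing $z_i$ changes $\one_\cS$. It depends only on $z_{-i}$. By (\ref{minprob}),
\[\pi(\cS)\Phi_\cS=\frac1N\sum_i\E_\pi\big[\one_{E_i}\,\pi(z_i=A\mid z_{-i})\,\pi(z_i=B\mid z_{-i})\big]\ge\frac1{8N^3}\sum_i\pi(E_i),\]
so $\sum_i\pi(E_i)\le8N^{-3}\pi(\cS)$. The Efron--Stein inequality gives $f(1-f)\le\sum_i\pi(E_i\mid\theta,\phi)$, which proves the first bound.

As a function of the $p_i$, $f$ is multilinear, with $|\partial f/\partial p_i|\le\pi(E_i\mid\theta,\phi)$. Also
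\[|\nabla p_i|\le p_i\Big(\frac1{\theta_{d_i}}+\frac1{\phi_A(w_i)}\Big)+(1-p_i)\Big(\frac1{1-\theta_{d_i}}+\frac1{\phi_B(w_i)}\Big).\]
Let $\Gamma_i$ be the first bracket if $z_i=A$ and the second if $z_i=B$. Since the topics are independent given $(\theta,\phi)$, we get $\E_\pi|\nabla f|\le\sum_i\E_\pi[\one_{E_i}\Gamma_i]$. Given $z$, each term of $\Gamma_i$ is the reciprocal of a ${\rm Beta}(a,b)$ variable with $a\ge2$, and has mean $(a+b-1)/(a-1)\le2N$. This proves the second bound.

For $Y=z$, (\ref{inv}) is trivial. For $Y=(\theta,\phi)$, its left side is $2\E_\pi[f(1-f)]$. For $Y=\phi$ or $Y=\theta$, Theorem \ref{tiso} applied to the conditional law gives $\E_\pi|f-\E_\pi[f\mid Y]|\le C\sqrt N\,\E_\pi|\nabla f|$, and (\ref{inv}) follows. Finally, $\E_\pi[\pi(\cS\mid Y)\one_E]=\E_\pi[\one_\cS\,\pi(E\mid Y)]$ turns (\ref{inv}) into (\ref{transfer}).
\end{proof}

Thus we may argue as if $\nu$ had the same four conditional laws as $\pi$. Define
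\[t=\frac{k+V}{N+2V},\qquad u_d=\theta_d-t,\qquad v=h_t,\]
so that $Q_{\theta_d}=Q_t(1+u_dv)$. These are the sampler's counterparts of $t^*$, $x_d$ and $y$. Exchanging the topics maps $(t,u,v)$ to $(1-t,-u,-v)$. Put also
\[\hat y=y-\sum_w\phi_A(w)y_w,\qquad M=\sum_i\hat y_{w_i}p_i+\sum_w\hat y_w.\]

\begin{lemma}\label{lbasic}
There is a constant $C_1$ such that whp
\begin{equation}\label{central}
m\|Q_t/q-1\|^2\le C_1
\end{equation}
and
\begin{itemize}
\item[(a)] $\max_w|Q_t(w)/q_w-1|=o(1)$, and all entries of $\phi$ are at least $N^{-3}$;
\item[(b)] $\av u=o(1)$ and $\av\theta\le3(t+1/m)$;
\item[(c)] $\sum_ip_i=N(t+o(1))$ and $|M|\le\sqrt N\log N$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $z$. The variable $(N+2V)Q_t(w)=(k+V)\phi_A(w)+(N-k+V)\phi_B(w)$ has mean $N_w+2$ and variance at most $N_w+2$. So $\sum_w(Q_t(w)-N_w/N)^2/q_w$ has mean $O(V/N)=o(1/m)$. Together with Lemma \ref{ldev}(c), this gives (\ref{central}).

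A ${\rm Beta}(a,b)$ variable $Z$ with integer parameters is a uniform order statistic. By Chernoff's bound, $|(a+b)Z-a|\le C(\sqrt{a\log N}+\log N)$ with probability at least $1-N^{-2}$. Also $\Pro(Z\le s)\le(a+b)s$. Union bounds now give (a).

With $\tau=t+1/m$, the mean of $\av\theta$ is $(k+D)/(N+2D)$, which is $t+o(1)$ and at most $2\tau$. Its variance is at most $(k+D)/N^2\le2\tau^2/D$. This gives (b).

Replacing $p_i$ by $\one\{z_i=A\}$ in $M$ produces $\sum_w(k_w+1)y_w-(k+V)\sum_w\phi_A(w)y_w$, which given $z$ has mean $0$ and variance $O(N)$. Given $(\theta,\phi)$, the error made in this replacement has mean $0$ and variance $O(N)$, and so has $k-\sum_ip_i$. Chebyshev's inequality and (\ref{transfer}) give (c).
\end{proof}

Given $\phi$, call any of the $N+1$ possible values of $t$ {\em central} if it satisfies (\ref{central}). Since $\sum_wQ_t(w)h_t(w)=0$, a central $t$ satisfies
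\begin{equation}\label{gzero}
|g_0(t)|\le\sqrt{C_1/m}\,\|h_t\|.
\end{equation}

The next lemma makes precise that the endpoints of the segment are pulled towards the data.

\begin{lemma}\label{lwall}
For each $\delta\in(0,1/2]$ there is a $K_\delta$ such that whp
\[\max_{x\in X}mg_x(1-\delta)>-K_\delta\qquad\mbox{and}\qquad\min_{x\in X}mg_x(\delta)<K_\delta.\]
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first inequality. Let $E$ be the set of $\phi$ that violate it and have all entries at least $N^{-3}$. Take $\phi\in E$, and put $h=h_{1-\delta/2}$ and $a_d=\ell_d'(1-\delta/2)$. Since $Q_{1-\delta}\le2Q_{1-\delta/2}$, (\ref{hid}) gives
\[a_d\le\Delta_d(h)-\frac{\kappa\delta}4m\|h\|^2-K_\delta.\]
The function $\psi(a)=(\int_0^{\delta/4}e^{-ar}dr)^{-1}=a/(1-e^{-a\delta/4})$ is increasing and $1$-Lipschitz, and tends to $0$ at $-\infty$. Choose $K'$ with $\psi(-K')\le1/8$. Since $|h|\le2/\delta$, Lemma \ref{ldev}(b) shows that for $K_\delta$ large enough,
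\[\sum_d\psi(a_d)\le D/8+\sum_d(a_d+K')_+\le D/4.\]
Let $F_d$ be the distribution function of $\theta_d$ given $\phi$, and let $s_0=1-\delta/4$. By concavity, $F_d'(s)/F_d(s)\le\psi(a_d)$ for $s\in[s_0,1]$.

The map $T_s\phi=(Q_s,\phi_B)$ is injective with Jacobian $s^{V-1}$. The posterior density $\pi(\phi)$ is proportional to $\prod_d\int_0^1e^{\ell_d}$, so
\[J_s(\phi):=\frac{s^{V-1}\pi(T_s\phi)}{\pi(\phi)}=s^{V-1-D}\prod_dF_d(s).\]
On $[s_0,1]$ we have $\partial_s\log J_s\le V-1-D+D/4\le-D/2$. Hence $J_s\ge e^{(1-s)D/2}$ on $E$, and for every function $\chi\ge0$,
\begin{equation}\label{push}
\int_E\chi(T_s\phi)\,\pi(d\phi)\le e^{-(1-s)D/2}\,\E_\pi\chi.
\end{equation}

Let $f_1(\phi)=\pi(\cS\mid\phi)$. The derivative $\partial_sf_1(T_s\phi)$ is the covariance of $\one_\cS$ and $\sum_{i:z_i=A}h_s(w_i)$ under the law of $z$ given $T_s\phi$. For $\phi\in E$, its absolute value is therefore at most
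\[2N\min\{N^3,(1-s)^{-1}\}\,\big(f_1(1-f_1)\big)(T_s\phi).\]
Integrating over $s\in[s_0,1]$ and using (\ref{push}) and (\ref{inv}), we get
\[\int_Ef_1\,d\pi\le e^{-\delta D/8}\pi(\cS)+CN\log N\;\E_\pi[f_1(1-f_1)]=o(\pi(\cS)).\]
So $\nu(E)\to0$, and Lemma \ref{lbasic}(a) completes the proof.
\end{proof}

{\bf Degenerate states.} We now show that both topics are in use and that they differ.

\begin{lemma}\label{lalive}
There is a $c_1>0$ such that whp $c_1\le t\le1-c_1$.
\end{lemma}

\begin{proof}
Let $L$ be a large integer and $c_1=2^{-L-3}$. The constants $c,C$ in this proof do not depend on $L$ or on the index $j$ below. Fix a $\phi$ that satisfies Lemma \ref{lwall} with $\delta=1/2$ and has a central value below $c_1$. Let $t$ be the largest such value and put $\tau=t+1/m$. We show that $\pi(\av\theta\le3\tau\mid\phi)\to0$ uniformly in such $\phi$. By (\ref{transfer}), Lemma \ref{lbasic} and symmetry, this suffices.

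Since $g_x$ is affine in $x$, some endpoint $x^*$ of $X$ has $g_{x^*}(1/2)\ge-C/m$. Let $1\le j\le L$, $s=2^j\tau\le1/4$ and $H=\av{h_sh_{1/2}}$. For $r\le r'$ we have $|h_r|\le(r'/r)|h_{r'}|$. Hence
\[s\|h_s\|^2\le H,\qquad\av{h_th_s}\le\frac H{2t},\qquad\|h_t\|\le\frac st\sqrt{H/s}.\]
By (\ref{hid}) and (\ref{gzero}),
\[g_{x^*}(s)\ge\frac{\kappa H}4-\frac Cm,\qquad g_0(s)\ge-\frac st\sqrt{\frac{C_1H}{ms}}-\frac{sH}{2t}\ge-\frac st\Big(H+\frac{C_1}{ms}\Big).\]
We also have $g_0(s)\ge-2$.

Let $0\le\lambda\le\kappa\tau/(32s)=\kappa2^{-j-5}$. If $t\ge1/m$, then $\tau\le2t$ and we use the first bound on $g_0(s)$. Otherwise $\tau\le2/m$ and we use the second. In both cases $\lambda g_0(s)\ge-\kappa H/16-C/(ms)$. For $x=(1-\lambda)x^*$ we have $g_x=(1-\lambda)g_{x^*}+\lambda g_0$, and thus
\[ms\,g_x(s)\ge\frac\kappa{16}msH-C\ge\frac\kappa{16}m\|sh_s\|^2-C.\]
By (T1), the documents with $x_d$ of this form make up an interval of size at least $c2^{-j}D$. Since $|sh_s|\le1$, Lemma \ref{ldev}(a) and (\ref{hid}) show that half of them satisfy $\ell_d'(s)\ge-C/s$. By concavity, each of these has $\pi(\theta_d\ge s/2\mid\phi)\ge c$.

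The $\theta_d$ are independent given $\phi$. So with conditional probability $1-o(1)$, for every $j\le L$, at least $c2^{-j}D$ documents have $\theta_d\ge2^{j-1}\tau$. On this event
\[\av\theta\ge\sum_{j=1}^L(2^{j-1}-2^{j-2})\tau\cdot c2^{-j}=cL\tau/4,\]
which exceeds $3\tau$ if $L$ is large enough.
\end{proof}

\begin{lemma}\label{lsaddle}
There is a $c_2>0$ such that whp $\|v\|\ge c_2$.
\end{lemma}

\begin{proof}
Take any sequence of $\phi$ that satisfy Lemma \ref{lwall} with $\delta=c_1/2$ and have a central $t\in[c_1,1-c_1]$ with $\|v\|<c_2$, where $v=h_t$. We show that if $c_2$ is small, then
\begin{equation}\label{anti}
\pi\big(|M|\le\sqrt N\log N\mid\phi\big)\to0.
\end{equation}
By (\ref{transfer}) and Lemmas \ref{lbasic}--\ref{lalive}, this suffices. The constants below do not depend on $c_2$.

Put $W=\av{yv}$. For $s\in[c_1/2,1-c_1/2]$ we have $c|v|\le|h_s|\le C|v|\le C$, and by (\ref{hid}),
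\begin{equation}\label{gexp}
g_x(s)=g_0(t)+xW-(s-t)\av{(1+xy)vh_s}.
\end{equation}
Taking $s=1-c_1/2$ and using Lemma \ref{lwall} and (\ref{gzero}), we get $cm\|v\|^2\le C+m|W|+\sqrt{C_1m}\|v\|$. Hence
\begin{equation}\label{vW}
m\|v\|^2\le C(1+m|W|).
\end{equation}

Write $M=\sum_dM_d+\sum_w\hat y_w$, where $M_d=\sum_{i\in d}\hat y_{w_i}p_i$. Given $\phi$, the $M_d$ are independent and bounded by $Cm$, and the last sum is a constant of size $O(V)$. Since $Q_s\ge s(1-s)Q_t$ for all $s$,
\[|p_i-\theta_d|=\theta_d(1-\theta_d)|h_{\theta_d}(w_i)|\le|v_{w_i}|\qquad(i\in d).\]
Also $\phi_A=Q_t(1+(1-t)v)$, so (\ref{central}) gives $|\hat y-y|\le C\|v\|+o(1)$. By (\ref{counts}), there are numbers $e_d$, not depending on $\theta$, such that
\begin{equation}\label{Md}
\big|M_d-m\|y\|^2x_d\theta_d\big|\le me_d,\qquad\av e\le C\|v\|+o(1).
\end{equation}
By passing to subsequences, it is enough to treat two cases.

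{\em Case 1: $m|W|$ is bounded.} By (\ref{vW}), so is $m\|v\|^2$, and in particular $\av e\to0$. By (\ref{gexp}) and Lemma \ref{ldev}(b), the average over $d$ of $|\ell_d'(1/4)|+|\ell_d'(3/4)|$ is bounded. By Markov's inequality and (T1), there are at least $D/4$ documents for which this sum is $O(1)$, $|x_d|\ge1/4$ and $e_d=o(1)$. For these, concavity bounds the density of $\theta_d$ from below on $[1/4,3/4]$, so (\ref{Md}) gives ${\rm Var}(M_d\mid\phi)\ge cm^2$. By the Berry--Esseen theorem, the probability in (\ref{anti}) is at most
\[C\,\frac{\sqrt N\log N+m}{m\sqrt D}=C\Big(\frac{\log N}{\sqrt m}+\frac1{\sqrt D}\Big)\to0.\]

{\em Case 2: $m|W|\to\infty$.} Now $\|v\|^2\le C|W|$. By (\ref{gexp}) and (\ref{gzero}), for $|s-t|\le c_1/2$,
\[|g_x(s)-xW|\le(C|s-t|+o(1))|W|.\]
Fix $c_3\in(0,c_1/2]$ with $Cc_3\le1/8$. Lemma \ref{ldev}(b), in which $c$ is arbitrary, shows that the average of $|\Delta_d(h_s)|$ is $o(m|W|)$ for $s\in\{t,t\pm c_3\}$. Let $\sigma_d=\sgn(x_dW)$. Outside a set of $o(D)$ documents we then have, uniformly,
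\[\sigma_d\ell_d'(t)\to\infty,\qquad\mbox{and}\qquad\sigma_d\ell_d'(t+c_3\sigma_d)\to\infty\ \mbox{ if }|x_d|\ge1/4.\]
If $\ell_d'(s)=K>0$, concavity gives $\pi(\theta_d\le s-r\mid\phi)\le e^{-Kr}$ for $r>0$, and similarly for negative slopes. So with conditional probability $1-o(1)$,
\[\sgn(W)\av{x\theta}=\sgn(W)\av{x(\theta-t)}\ge c_3/8-o(1).\]
By (\ref{Md}), $|M|/N\ge\kappa^2c_3/8-Cc_2-o(1)$ on this event. This proves (\ref{anti}) for small $c_2$.
\end{proof}

{\bf Locating the remaining states.} The next lemma says that no single document and no single word can improve the likelihood appreciably.

\begin{lemma}\label{lopt}
For each $\delta\in(0,1)$, whp the following hold for all $d$ and $w$:
\begin{align*}
\frac1m\sum_{i\in d}\frac{1+sv_{w_i}}{1+\delta+u_dv_{w_i}}&\le1+\delta\qquad\mbox{for }-t\le s\le1-t,\\
\frac1{N_w}\sum_{i\in w}\frac{1+su_{d_i}}{1+\delta+u_{d_i}v_w}&\le1+\delta\qquad\mbox{for }-\frac1{1-t}\le s\le\frac1t.
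\end{align*}
\end{lemma}

\begin{proof}
By linearity in $s$ and symmetry, it suffices to treat the right endpoints. Let $\eta=c_1\delta/2$. If $Z$ has density proportional to $e^\ell$ and $T$ is an injective map of its domain into itself with constant Jacobian $J$, then $\E e^{\ell(TZ)-\ell(Z)}\le1/J$. So $\ell(TZ)-\ell(Z)\le\log(N^3/J)$ with probability at least $1-N^{-3}$.

Apply this, given $\phi$, to $\theta_d\mapsto(1-\eta)\theta_d+\eta$. By a union bound and (\ref{transfer}), whp for all $d$,
\[m\log(1-\eta)+\sum_{i\in d}\log\Big(1+\frac{\eta\phi_A(w_i)}{Q_{\theta_d}(w_i)}\Big)\le4\log N.\]
Now use $\log(1+a)\ge a/(1+a)$, $-\log(1-\eta)\le\eta+\eta^2$ and $\phi_A/Q_t=1+(1-t)v\le1/c_1$. This gives the first inequality.

Next apply it, given $\theta$, to $\phi_A\mapsto(1-r)\phi_A+r\one_w$, where $r=\eta q_w$. The Jacobian is at least $e^{-2rV}$. The likelihood of token $i$ is multiplied by at least $(1-rp_i)(1+r\theta_{d_i}\one\{i\in w\}/Q_{\theta_{d_i}}(w))$. So whp for all $w$,
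\[\sum_{i\in w}\frac{r\theta_{d_i}}{Q_{\theta_{d_i}}(w)+r}\le(1+\eta)r\sum_ip_i+2rV+3\log N.\]
Divide by $rNt$, and use $\theta_d/t=1+u_d/t$, (\ref{counts}) and Lemma \ref{lbasic}(a),(c). This gives the second inequality.
\end{proof}

\begin{proposition}\label{pclose}
For each $\eta>0$, whp either $(\theta,\phi)$ or its mirror image satisfies, in every coordinate,
\[|\theta-\theta^*|\le\eta,\qquad|\phi_A-\phi_A^*|\le\eta q,\qquad|\phi_B-\phi_B^*|\le\eta q.\]
\end{proposition}

\begin{proof}
Suppose not. By a diagonal argument we can choose, along a subsequence, deterministic states $(z,\theta,\phi)$ that violate the conclusion and eventually satisfy those of Lemmas \ref{lbasic}--\ref{lopt} for each $\delta\in\{1/2,1/3,\ldots\}$. We derive a contradiction in two steps.

{\em Step 1: most coordinates are correct.} Pass to a subsequence along which $t$ converges, the law of $(x_d,u_d)$ for uniform $d$ converges, and the law of $(y_w,v_w)$ for $w$ drawn from $q$ converges. In this step $t$ denotes the limit, and $(\sx,\su)$ and $(\sy,\sv)$ are independent pairs with the limit laws. Then $\sx$ is uniform on $[-1/2,1/2]$, all four variables have mean zero, $\E\sy^2$ and $\E\sv^2$ are positive, and
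\[-t\le\su\le1-t,\qquad-\frac1{1-t}\le\sv\le\frac1t.\]
Put $\sP=1+\sx\sy\ge\kappa$ and $\sQ=1+\su\sv\ge0$. Let $\E_1$ and $\E_2$ denote integration over $(\sx,\su)$ and $(\sy,\sv)$ respectively.

By (T2) and polynomial approximation, for every continuous $\Psi$,
\[\frac1N\sum_i\Psi(x_{d_i},u_{d_i},y_{w_i},v_{w_i})\to\E[\sP\,\Psi(\sx,\su,\sy,\sv)].\]
Multiply the inequalities of Lemma \ref{lopt} by nonnegative continuous functions of $(x_d,u_d)$ and $(y_w,v_w)$ respectively, and average with weights $m/N$ and $N_w/N$. Let $N\to\infty$ and then $\delta\downarrow0$. We find that almost surely
\[\E_2[\sP(1+s\sv)/\sQ]\le1,\qquad\E_1[\sP(1+s\su)/\sQ]\le1\]
for $s$ in the interiors of the respective ranges. Taking $s=0$ shows that $\sQ>0$ almost surely and that $\sP/\sQ$ is integrable.

Let $G=\E_2[\sP\sv/\sQ]$ and $H=\E_1[\sP\su/\sQ]$. The two inequalities read $(s-\su)G\le0$ and $(s-\sv)H\le0$. So $G$ can be positive only when $\su=1-t$ and negative only when $\su=-t$. Likewise $H$ can be positive only when $\sv=1/t$ and negative only when $\sv=-1/(1-t)$. Since $1/\sQ=1-\su\sv/\sQ$ and $\E[\sP\sv]=0$, we have $\E G=-\E[\sv^2H]$. Also $\E[\su G]=\E[\sv H]$. Therefore
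\[\E G_+=\E[(\su+t)G]=\E[\sv(1-t\sv)H]=\frac{\E H_-}{(1-t)^2}.\]
If this were positive, then $\su=1-t$ and $\sv=-1/(1-t)$ would occur together with positive probability, making $\sQ=0$. So $G_+=H_-=0$. Symmetrically $G_-=H_+=0$, and hence $G=H=0$.

With $W=\E[\sy\sv]$ and $U=\E[\sx\su]$, this says that
\begin{equation}\label{signs}
\sx W=\su\,\E_2[\sP\sv^2/\sQ],\qquad\sy U=\sv\,\E_1[\sP\su^2/\sQ].
\end{equation}
For $0<t+s<1$, the limit of $g_x(t+s)$ is
\begin{equation}\label{glim}
\E\frac{(1+x\sy)\sv}{1+s\sv}=xW-s\,\E\frac{(1+x\sy)\sv^2}{1+s\sv}.
\end{equation}
If $W=0$, this is negative for $s>0$ and all $x\in[-1/2,1/2]$, contrary to Lemma \ref{lwall}. After exchanging the topics if necessary, we may thus assume $W>0$. By (\ref{signs}), $\su$ has the sign of $\sx$. Then $U>0$, and $\sv$ has the sign of $\sy$.

Since $\E\su=\E\sv=0$, we may write $G=\E_2[(\sx\sy-\su\sv)\sv/\sQ]$ and $H=\E_1[(\sx\sy-\su\sv)\su/\sQ]$. With the convention $0/0=0$, it follows that
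\[0=\E\Big[\su G\,\frac{\sx-\su}{\sx+\su}\Big]+\E\Big[\sv H\,\frac{\sy-\sv}{\sy+\sv}\Big]=2\,\E\Big[\frac{(\sx\sy-\su\sv)^2}{\sQ}\cdot\frac{\su}{\sx+\su}\cdot\frac{\sv}{\sy+\sv}\Big].\]
The last two factors are positive unless $\sx\sy=\su\sv=0$. Hence $\su\sv=\sx\sy$ almost surely. By independence, $\su=\lambda\sx$ and $\sv=\sy/\lambda$ for a constant $\lambda>0$.

The range of $\su$ gives $\lambda/2\le\min(t,1-t)$. On the other hand, (\ref{glim}) now equals $(\lambda x-s)\E[\sv^2/(1+s\sv)]$, so Lemma \ref{lwall} with $\delta\downarrow0$ gives $\lambda/2\ge\max(t,1-t)$. We conclude that $t=1/2$, $\su=\sx$ and $\sv=\sy$.

{\em Step 2: all coordinates are correct.} Regard documents and words as the vertices of a bipartite multigraph whose edges are the tokens. Give document $d$ mass $1/D$ and error $|u_d-x_d|$. Give word $w$ mass $q_w$ and error $|v_w-y_w|$. Let $S(a)$ be the set of vertices with error above $a$. By Step 1, its mass tends to $0$ for each $a>0$.

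We claim that for each $a>0$ there is an $a'>0$ such that, for large $N$, every vertex of $S(a)$ sends at least a fraction $a'$ of its edges to $S(a')$. If not, there is a subsequence of vertices in $S(a)$ for which all but a fraction $o(1)$ of the edges lead to vertices with error $o(1)$.

Suppose these are words $w$. Fix $\delta$, and let $r_i=P_i/(1+\delta+x_{d_i}v_w)$ for $i\in w$. Since $|x_d|\le1/2+o(1)$ and $|v_w|,|y_w|\le2+o(1)$, the denominators lie in $[\delta/2,4]$. Lemma \ref{lopt} with $s=y_w+o(1)$ shows that the average of the $r_i$ is at most $1+\delta+o(1)$. By (T3), the average of the $1/r_i$ is $1+\delta+o(1)$. Moreover
\[r_i+\frac1{r_i}-2\ge\frac{(\delta+x_{d_i}(v_w-y_w))^2}{4P_i}.\]
Averaging and using (T3) again gives $\av{x^2}(v_w-y_w)^2\le8\delta+o(1)$, which is false for small $\delta$. For documents, the same argument with $r_i=P_i/(1+\delta+u_dy_{w_i})$ gives $\av{y^2}(u_d-x_d)^2\le8\delta+o(1)$. The claim follows.

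Let $\mu$ be the mass of $S(a)$ on one side of the graph, and $\mu'$ the mass of $S(a')$ on the other. By the claim, (\ref{counts}) and (T2),
\[\kappa a'\mu/2\le\mu\mu'+N^{-\ep/3}\sqrt{\mu\mu'}.\]
As $\mu'\to0$, this gives $\mu\le N^{-\ep/2}\mu'$ for large $N$. Apply this along the sequence $a,a',a'',\ldots$ a fixed number of times greater than $2/\ep$. The mass of $S(a)$ is then below $1/N$, so $S(a)$ is empty.

Thus $t\to1/2$, and $u-x\to0$ and $v-y\to0$ uniformly. Since $\phi_A=Q_t(1+(1-t)v)$, $\phi_B=Q_t(1-tv)$ and $Q_t/q\to1$ uniformly, this contradicts the choice of the states.
\end{proof}

{\bf The posterior near the truth.} The likelihood is constant along a two-dimensional family of reparametrizations. We now choose coordinates that separate this family from the other directions.

Let $\mathcal H$ be the $(V-2)$-dimensional space of functions $h$ on words with $\av h=\av{hy}=0$. Put $a=\sum_w\phi_B(w)y_w/\|y\|^2$ and $b=\sum_w\phi_A(w)y_w/\|y\|^2$. When $a<b$, there are unique $\rho,\gamma\in\mathcal H$ with
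\[\phi_A/q=1+\rho+b(y+\gamma),\qquad\phi_B/q=1+\rho+a(y+\gamma).\]
Let $s_d=a+(b-a)\theta_d$. The true parameters correspond to $a=-t^*$, $b=1-t^*$, $\rho=\gamma=0$ and $s=x$. For fixed $a$ and $b$, the maps $(\rho,\gamma)\mapsto(\rho+b\gamma,\rho+a\gamma)$ and $s\mapsto\theta$ have Jacobians $(b-a)^{V-2}$ and $(b-a)^{-D}$. So the posterior density of $(a,b,\rho,\gamma,s)$ is proportional to $(b-a)^{V-2-D}e^{\mathcal L}$, where
\[\mathcal L(\rho,\gamma,s)=\sum_i\log\big(1+\rho_{w_i}+s_{d_i}(y_{w_i}+\gamma_{w_i})\big).\]

The first factor is log-convex. To repair this, let $\sigma(\xi)=\frac12\xi e^{\xi^2-1}$, which is odd and increasing with $\sigma(1)=1/2$, and substitute
\[a=-\sigma(\alpha),\qquad b=\sigma(\beta),\qquad s_d=\sigma(\xi_d).\]
Let $\cG$ be the set of $(\alpha,\beta,\rho,\gamma,\xi)$ such that for all $d$ and $w$,
\[|\alpha-1|,\ |\beta-1|,\ |\rho_w|,\ |\gamma_w|,\ |\sigma(\xi_d)-x_d|\le\eta,\qquad-\alpha\le\xi_d\le\beta.\]
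This set is convex and has diameter $O(\sqrt N)$. On it, $\phi_A/q$ and $\phi_B/q$ are at least $\kappa-C\eta-o(1)$. So for small $\eta$ we may identify $\cG$ with a set of parameters $(\theta,\phi)$.

\begin{lemma}\label{lconc}
If $\eta$ is a small enough constant, the posterior density of $(\alpha,\beta,\rho,\gamma,\xi)$ is log-concave on $\cG$.
\end{lemma}

\begin{proof}
Up to a constant, the logarithm of the density is the sum of
\begin{equation}\label{part1}
-(D-V+2)\log(\sigma(\alpha)+\sigma(\beta))+\log\sigma'(\alpha)+\log\sigma'(\beta)
\end{equation}
and
\begin{equation}\label{part2}
\mathcal L(\rho,\gamma,\sigma(\xi))+\sum_d\log\sigma'(\xi_d).
\end{equation}
On the relevant range $\sigma'\ge c$, and $\sigma''$ and $(\log\sigma')''$ are bounded. Near $1$ we have $(\log\sigma)''(\xi)=2-\xi^{-2}\ge1/2$, so the Hessian of $\log(\sigma(\alpha)+\sigma(\beta))$ is bounded below by a positive constant. Since $D-V\to\infty$, (\ref{part1}) is concave.

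Take a direction $(\dot\rho,\dot\gamma,\dot s)$ with $\dot\rho,\dot\gamma\in\mathcal H$, and put $\Lambda=\|\dot\rho\|^2+\|\dot\gamma\|^2+\|\dot s\|^2$. Suppressing the indices $d_i$ and $w_i$, the second derivative of $\mathcal L$ in this direction at any point of $\cG$ is
\[-\sum_i\frac{(\dot\rho+x\dot\gamma+\dot sy)^2}{P_i^2}+2\sum_i\frac{\dot s\dot\gamma}{P_i}+O(\eta N\Lambda).\]
Here we replaced $(\rho,\gamma,s)$ by $(0,0,x)$ in each term and used (\ref{counts}) to sum the errors. By (T2) and $\av{\dot\gamma}=0$, the second sum is $o(N\Lambda)$. In the first, use $P_i^{-2}\ge\kappa/P_i$ and expand the square. The two cross terms containing $\dot s$ are $o(N\Lambda)$ by (T2), because $\av{y\dot\rho}=\av{y\dot\gamma}=0$. The other terms are given by (T3), so
\[\sum_i\frac{(\dot\rho+x\dot\gamma+\dot sy)^2}{P_i}=N\big(\|\dot\rho\|^2+\|x\|^2\|\dot\gamma\|^2+\|y\|^2\|\dot s\|^2+o(\Lambda)\big).\]
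Hence the second derivative is at most $-(c-C\eta-o(1))N\Lambda$.

Along a line in the coordinates $(\rho,\gamma,\xi)$ we have $\dot s_d=\sigma'(\xi_d)\dot\xi_d$, and the second derivative of (\ref{part2}) has the additional terms
\[\sum_d\dot\xi_d^2\Big(\sigma''(\xi_d)\frac{\partial\mathcal L}{\partial s_d}+(\log\sigma')''(\xi_d)\Big).\]
By (T3), $|\partial\mathcal L/\partial s_d|\le(C\eta+o(1))m$ on $\cG$. So these terms are at most $(C\eta+o(1))N\Lambda$, and (\ref{part2}) is concave for small $\eta$.
\end{proof}

\noindent{\em Proof of Proposition \ref{pmain}.} Suppose that along a subsequence there are symmetric sets $\cS$ with $\pi(\cS)\le1/2$ and $\Phi_\cS<N^{-6}$. By reversibility, also $\Phi_{\cS^c}<N^{-6}$. So Proposition \ref{pclose} applies to both sets: conditionally on either, $(\theta,\phi)$ lies in $\cG$ or its mirror image with probability $1-o(1)$. By symmetry,
\[\int_\cG f\,d\pi\ge\frac{\pi(\cS)}3,\qquad\int_\cG(1-f)\,d\pi\ge\frac{\pi(\cS^c)}3\ge\frac16.\]
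In particular, the mean $\bar f$ of $f$ under $\pi(\cdot\mid\cG)$ is at most $5/6$.

The derivative of the map $(\alpha,\beta,\rho,\gamma,\xi)\mapsto(\theta,\phi)$ has norm $O(\sqrt N)$ on $\cG$. Lemma \ref{lconc} and Theorem \ref{tiso} therefore give $\int_\cG|f-\bar f|\,d\pi\le CN\,\E_\pi|\nabla f|$. By Lemma \ref{linv},
\[\frac{\pi(\cS)}{18}\le\int_\cG f(1-\bar f)\,d\pi\le\E_\pi[f(1-f)]+\int_\cG|f-\bar f|\,d\pi\le\frac{C\pi(\cS)}N.\]
This is false for large $N$. Proposition \ref{pmain}, and with it Theorem \ref{tfast}, is proved. \hfill$\Box$

\section{Proof of Theorem \ref{tslow}}

In the example, the true topics differ only on two common words, and the chain is trapped in states where one topic is used almost only for rare words.

Fix $a\in(0,1/10)$ with $(1-3a)/(1+3a)>1-\gamma$, and let
\[D=\lfloor(1-\delta)V\rfloor,\qquad r=\lfloor V^a\rfloor,\qquad m=r^3,\qquad\rho=r^{-2}.\]
Call the words $1$ and $2$ {\em common} and the others {\em rare}. Both topics give probability $\rho/(V-2)$ to each rare word, and
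\[\phi_A^*(1)=\phi_B^*(2)=\tfrac34(1-\rho),\qquad\phi_A^*(2)=\phi_B^*(1)=\tfrac14(1-\rho).\]
Here $N$ is of order $V^{1+3a}$, and each rare word has expected count of order $r$. So the parameters are $(1/3,a/2)$-admissible for large $V$.

The positions and values of the rare tokens are independent of $\theta^*$. We condition on them, and assume that no document has more than $2r$ rare tokens, which holds with probability $1-o(1)$ by Chernoff's bound. Since $D^{-1/2}=o(\rho)$, Chebyshev's inequality shows that the event
\[E=\big\{|N_1-N/2|\le2\rho N,\ |N_2-N/2|\le2\rho N\big\}\]
has conditional probability $1-o(1)$.

Let $J=J(z)$ be the set of common tokens with topic $A$, and put $j=\lfloor\delta V/(100r^2)\rfloor$.

\begin{lemma}\label{lbottle}
With probability $1-o(1)$, $\ \pi(|J|=j)\le e^{-\delta j/(6r)}\,\pi(J=\emptyset)$.
\end{lemma}

\begin{proof}
Fix an assignment $\zeta$ of topics to the rare tokens. In this proof, $k_d\le2r$ and $k=\sum_dk_d$ count the rare tokens with topic $A$. Let $J$ be a set of $j$ common tokens, of which $j_d$ lie in document $d$ and $l$ carry the word $1$. By (\ref{post}),
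\[\frac{\pi(\zeta,J)}{\pi(\zeta,\emptyset)}\le\Big(\frac{N+V}{k+V}\Big)^j\frac1{\binom{N_1}l\binom{N_2}{j-l}}\prod_d\frac{\binom{k_d+j_d}{j_d}}{\binom{m-k_d}{j_d}}.\]
Since $j\le V=O(\rho N)$, on $E$ this is at most
\begin{equation}\label{ratio}
e^{C\rho j}\,\frac{j!}{(k+V)^j}\cdot\frac{2^j}{\binom jl}\cdot\prod_d\frac{(k_d+1)^{j_d}}{\binom{m-k_d}{j_d}}.
\end{equation}

Only $l$ is random in (\ref{ratio}). Averaged over $\theta^*$, the words of common tokens from distinct documents are independent fair coins. Hence each string of words on $J$ has probability at most $2^{-|\{d:j_d>0\}|}$, and
\[\E\Big[2^j\Big/\binom jl\Big]\le(j+1)\prod_d2^{(j_d-1)_+}.\]
Document $d$ has at most $m-k_d$ common tokens. So the expectation of the sum of (\ref{ratio}) over all $J$ of size $j$ is at most $(j+1)e^{C\rho j}j!\,(k+V)^{-j}$ times the coefficient of $s^j$ in
\[\prod_d\Big(1+\sum_{n\ge1}2^{n-1}(k_d+1)^ns^n\Big).\]

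Bound this coefficient by $s^{-j}$ times the value of the product at $s=j/(k+V)$. There $(k_d+1)s\le b:=3\delta/(100r)$, so the product is at most $\exp((1+4b)(k+D)s)$. Since $k+V\le3rV$ and $V-D\ge\delta V$,
\[\frac{k+D}{k+V}\le1-\frac\delta{3r}.\]
Using $j!\le e\sqrt j\,(j/e)^j$, the expectation is therefore at most
\[e\sqrt j\,(j+1)\exp\Big(C\rho j+4bj-\frac{\delta j}{3r}\Big)\le e^{-\delta j/(5r)}\]
for large $V$, uniformly in $\zeta$.

By (\ref{post}), the weights $\pi(\zeta\mid J=\emptyset)$ do not depend on which common tokens carry which word. Averaging over $\zeta$ with these weights gives
\[\E\Big[\one_E\,\frac{\pi(|J|=j)}{\pi(J=\emptyset)}\Big]\le e^{-\delta j/(5r)},\]
and Markov's inequality completes the proof.
\end{proof}

Let $\cS$ be the union of $\{|J|\le j\}$ and its mirror image. The chain can leave $\cS$ only from $\{|J|=j\}$ or its mirror image, so with probability $1-o(1)$ we have $\Phi_\cS\le e^{-\delta j/(6r)}$. It remains to check that $\pi(\cS)\le1/2$.

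For $z\in\cS$, one of the topics generates at least $\min(N_1,N_2)-j$ copies of each common word. On $E$, the probability of the corpus given $z$ under the model is therefore at most $2^{-N+o(N)}$.

Let $p^*$ be the likelihood of the corpus at $(\theta^*,\phi^*)$. The rare tokens contribute $O(\rho N\log N)=o(N)$ to $\log p^*$. By the law of large numbers, $-N^{-1}\log p^*$ converges in probability to the average over $\theta\in[0,1]$ of the entropy of a coin with bias $1/4+\theta/2$. This average is less than $\log2$. The parameters of the form $(1-1/N)(\theta^*,\phi^*)+(\theta,\phi)/N$ have prior mass at least $N^{-D-2V}=e^{-o(N)}$, and each has likelihood at least $(1-1/N)^{2N}p^*$. So with probability $1-o(1)$, the marginal probability of the corpus under the model is at least $2^{-N}e^{cN}$. By Bayes' formula, $\pi(\cS)\le e^{-cN+o(N)}$.

Theorem \ref{tcond} now gives $\taum\ge\frac14e^{\delta j/(6r)}$. Since $j/r$ is of order $V^{1-3a}$, that is, of order $N^{(1-3a)/(1+3a)}$, Theorem \ref{tslow} follows. \hfill$\Box$

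\medskip
{\bf Final remarks.} The exponent $14$ comes from crude estimates and is surely far from the truth. The constant $C(\kappa,\ep)$ was obtained by compactness and is not explicit. Our results leave open whether $D\ge(1+\delta)V$ suffices in Theorem \ref{tfast}. Theorem \ref{tslow} uses very unequal word frequencies, and does not exclude fast mixing for $D<V$ when all words are about equally common.

Uniform priors were used for the log-concavity of the conditional laws and in Lemmas \ref{lwall} and \ref{lconc}, and the bounded likelihood ratio keeps the true topics away from the boundary of the simplex. With three or more topics, the sign argument in Proposition \ref{pclose} has no evident counterpart. Smaller Dirichlet parameters and more topics thus both seem to call for new ideas.

\end{document}
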